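# A (3/4 − ε)-Approximation for Matchings with Constraints on Pairs of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excluding 2-cycles from a directed cycle cover is an instance of a general task: finding a matching that respects constraints on pairs of edges. For every fixed ε > 0 we give a randomized polynomial-time (3/4 − ε)-approximation for weighted MAX 2-SAT when the variables are the edges of an arbitrary graph and the true variables must form a matching. The same ratio follows for maximum weight matching with disjoint conflicting pairs. For clauses of length at most d the ratio is (d+1)/(2d) − ε. The algorithm rounds a Sherali–Adams relaxation by a random walk on matchings, and for MAX 2-SAT its ratio matches the integrality gap up to ε. For the maximum asymmetric traveling salesman problem the same walk achieves 3/4 − ε if the optimal solution being rounded has half-integral edge values. We do not improve the worst-case ratio for that problem.

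**Keywords and phrases** approximation algorithm, matching with conflicts, Sherali–Adams hierarchy, maximum asymmetric traveling salesman problem

## 1 Introduction

We consider the following problem. We are given a loopless graph G = (V,E) and a family of *clauses*, each with a weight w(C) ≥ 0. A clause is a nonempty set of literals e or ¬e, where e ∈ E. A matching M makes e true if e ∈ M and makes ¬e true otherwise. The goal is a matching that maximizes the weight of the clauses containing a true literal.

A special case is *matching with disjoint conflicts* [6]. Here the edges have nonnegative weights, some disjoint pairs of edges are declared conflicting, and we want a heaviest matching containing no such pair. The motivating example comes from the maximum asymmetric traveling salesman problem (MAX ATSP), which asks for a heaviest tour in a complete digraph with nonnegative weights. A cycle cover is a bipartite matching, and it has no 2-cycle exactly when it avoids all pairs {(i,j),(j,i)}. Finding a heaviest such cover is APX-hard [1].

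Several methods deal with this particular family of pairs. Kaplan, Lewenstein, Shafrir and Sviridenko [9] compute two heavy cycle covers with no common 2-cycle. Paluch, Elbassioni and van Zuylen [15] relax the constraint by allowing *half-edges*. Both methods give 2/3 for MAX ATSP. Bläser, Ram and Sviridenko [2] obtain 3/4 for cycle covers without 2-cycles.

For arbitrary pairs, the best published guarantees we know come from more general problems. Matching with disjoint conflicts is a case of 3-set packing, which has ratio 3/4 − ε without weights [5] and about 0.56 with weights [17]; see also the recent preprint [18] on k-set packing. If the clauses may overlap but contain no negation, the objective is monotone submodular and local search gives 1/2 − ε [7, 11].

We show that a clause of length d can be credited with a fraction

$$\rho(d)=\frac{d+1}{2d}$$

of its weight, up to a factor 1 − ε. This holds for all lengths at once, with arbitrary overlaps and negations (Theorem 6). In particular we obtain 3/4 − ε for clauses of length at most two and for matching with disjoint conflicts (Corollary 7). Linear programming gives 3/4 for MAX 2-SAT with no matching constraint [8], and our relaxation cannot do better even there (Proposition 8). In this sense the matching constraint costs nothing.

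For MAX ATSP, Paluch [14] gives the ratio 7/10. Her earlier manuscript [13] announces 3/4, and [14] notes that a fully detailed version would be considerably longer. Our result here is partial. From an optimal solution of our relaxation with edge values x, we obtain a tour of expected weight at least (1−ε) Σ w(e)x(e)(1+x(e))/2 (Theorem 10). This is at least (3/4 − ε)OPT when x is half-integral, but not in general.

It is instructive to see why half-edges do not suffice for arbitrary pairs. Take a 4-cycle abcd with unit weights and conflicts {ab,cd} and {bc,da}. The optimum is 1. A relaxation in the style of [15] may take the halves at a and c from the first pair and the halves at b and d from the second, and so it has value 2. The edge LP has the same gap; see [10] for such relaxations. The trouble is that conflicting edges can be tied together by a short alternating cycle.

Our approach uses the Sherali–Adams hierarchy [16], which detects short alternating cycles. Its solution imitates a random optimal matching T, of which we may inspect only a constant number of edges at a time. We maintain a matching M, repeatedly inspect a short alternating path of M and a *fresh* sample of T, and exchange along that path. A violated clause is then repaired about as fast as a satisfied clause is spoiled, which accounts for a ratio of 1/2. The gain comes from the fact that M acquires the marginals of T. Hence M and the next sample often share a true literal, and in that case the exchange cannot spoil the clause.

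Exchanging short pieces of alternating paths is a known device [4, 7, 11], and a term for the common part of the two solutions already appears in the local search analysis of [11]. Analyzing a Markov chain through its time average, without mixing, is in the spirit of [12]. What we add is to drive the exchanges by a Sherali–Adams solution, which forces that common term to be large.

## 2 Rounding by Short Alternating Walks

Add an isolated vertex if necessary, so that n = |V| is even. Let G⁺ be G together with an additional *blank* edge between every two vertices. Blank edges do not belong to E and occur in no clause. Every matching of G extends to a perfect matching of G⁺ by blank edges.

▶ **Definition 1.** For each vertex v there is a variable X_v, whose values are the edges of G⁺ at v. For each clause C there is a variable X_C with values in C ∪ {⊥}. A *solution* is an assignment to all variables such that

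(i) there is a perfect matching T of G⁺ in which X_v is the edge covering v, for every v;

(ii) every X_C is either ⊥ or a literal that T makes true.

A partial assignment is *consistent* if it extends to a solution. The *relaxation of depth D* has an unknown μ(α) ≥ 0 for every assignment α to at most 2D variables. Its constraints are μ(∅) = 1, μ(α) = 0 for inconsistent α, and

$$\mu(\alpha)=\sum_a \mu(\alpha\cup\{X=a\})$$

whenever |α| < 2D and α does not assign X.

Consistency is easy to test. The edges named by vertex variables and by positive literals must form a matching that contains no edge named by a negative literal. So for constant D the relaxation can be written down and solved in polynomial time. Every solution gives a feasible 0/1 point.

Fix a feasible μ. A *probe* is a deterministic procedure that reads at most D variables of a solution, one after another, where each choice may depend on the values seen so far. Its *outcome* is the partial assignment it has read. A function φ on solutions is *decided* by a probe if it depends only on the outcome. In that case we set

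$$\tilde{\mathbb E}\varphi=\sum_\lambda \mu(\lambda)\varphi(\lambda),$$

where λ ranges over the outcomes.

▶ **Lemma 2.** *For every probe, the numbers μ(λ) form a probability distribution on its outcomes. The value $\tilde{\mathbb E}\varphi$ does not depend on the probe used to decide φ. If φ₁,…,φ_s are decided by one common probe and Σ aᵢφᵢ ≥ 0 on all its outcomes with μ(λ) > 0, then $\sum a_i\tilde{\mathbb E}\varphi_i\ge0$.*

**Proof.** For every α with |α| ≤ D we have

$$\mu(\alpha)=\sum_\lambda\mu(\alpha\cup\lambda),$$

where a term is zero if α and λ disagree on a variable. This follows by applying the constraints of Definition 1 to one read at a time. Taking α = ∅ gives the first claim.

Suppose two probes, with outcomes λ and λ′, decide φ. The two values are Σ μ(λ∪λ′)φ(λ) and Σ μ(λ∪λ′)φ(λ′). If μ(λ∪λ′) > 0, some solution extends both outcomes, so φ(λ) = φ(λ′). This proves the second claim. For the third, evaluate every $\tilde{\mathbb E}\varphi_i$ with the common probe. ◀

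We can sample an outcome of a probe by giving each newly read variable X the value a with probability μ(λ∪{X=a})/μ(λ), where λ is what has been read so far.

Fix an integer L ≥ 1, assume D ≥ 2L+1, and put η = 1/L and γ = 2/n. Let M be a perfect matching of G⁺. The *walk from a vertex r* is the following probe.

Set u₁ = r. For i = 1,2,…, read the edge fᵢ = X_{uᵢ}, let vᵢ be its other endpoint, and let u_{i+1} be the mate of vᵢ in M. Stop as soon as u_{i+1} = r or i = L, and let j be the final value of i.

The perfect matching M_r is obtained from M by deleting all edges that meet f₁,…,f_j and inserting f₁,…,f_j. If u_{j+1} ≠ r, this leaves two vertices uncovered, and we join them by a blank edge.

One **step** of the algorithm chooses r uniformly from V, samples the walk from r, and replaces M by M_r with probability 1/j. Write M′ for the matching after the step. For every function Φ on perfect matchings,

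$$\mathbb E[\Phi(M')-\Phi(M)\mid M]=\frac1n\sum_r\tilde{\mathbb E}\left[\frac{\Phi(M_r)-\Phi(M)}{j}\right].\tag{1}$$

For an edge e of G⁺, define a function τ_{r,e} on solutions as follows. It equals 1/j if e ∈ T∖M is one of the fᵢ, or if e ∈ M∖T meets one of the fᵢ. Otherwise it equals 0. This function is decided by the walk from r. For e ∈ E, it is positive exactly when e ∈ M△M_r. Let P_e be the probe that performs the walks from both endpoints of e.

▶ **Lemma 3.** *For every solution and every e ∈ M△T,*

$$2\le\sum_r\tau_{r,e}\le2(1+\eta).$$

*For every edge e, the probe P_e decides all the functions τ_{r,e}, r ∈ V.*

**Proof.** Let e lie on an alternating cycle of M△T that has q edges of T. Only the vertices r of this cycle contribute to the sum.

If q ≤ L, the walk from each of these 2q vertices traverses the whole cycle and has j = q. The sum is 2.

If q > L, each walk reads a run of L consecutive T-edges, and each such run is read from exactly two starting vertices. An edge of T lies in L runs, and an edge of M meets L+1 runs. The sum is therefore 2 or 2(1+η).

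The probe P_e reveals whether e ∈ T. If e ∉ M△T, all τ_{r,e} vanish. Otherwise it either reveals the whole cycle, or shows that q > L and reveals every run that contains or meets e. ◀

Fix a clause C. For ℓ ∈ C let z_ℓ = μ({X_C = ℓ}), and let e(ℓ) be the edge of ℓ. For R ⊆ C let z(R) = Σ_{ℓ∈R} z_ℓ, and let R_M be the set of literals of R that M makes true.

▶ **Lemma 4.** *For every perfect matching M of G⁺ and every R ⊆ C:*

*(i) if R_M = ∅, then Pr[R_{M′} ≠ ∅] ≥ γ z(R);*

*(ii) if R_M ≠ ∅, then Pr[R_{M′} = ∅] ≤ γ(1+η)(1 − z(R_M)).*

**Proof.** Let φ_r be 1/j if exactly one of R_M and R_{M_r} is empty, and 0 otherwise. In both cases the probability in question is $\frac1n\sum_r\tilde{\mathbb E}\varphi_r$.

(i) Changing the status of any edge e(ℓ) with ℓ ∈ R makes ℓ true. Hence every solution satisfies

$$\varphi_r\ge\sum_{\ell\in R}\tau_{r,e(\ell)}\,\mathbf 1[X_C=\ell].$$

All terms are decided by the walk from r followed by a read of X_C.

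If X_C = ℓ ∈ R, then ℓ is true in T and false in M, so e(ℓ) ∈ M△T. By Lemma 3,

$$\sum_r\tau_{r,e(\ell)}\,\mathbf 1[X_C=\ell]\ge2\cdot\mathbf 1[X_C=\ell].$$

These terms are decided by P_{e(ℓ)} followed by a read of X_C. Applying Lemma 2 to both inequalities gives (i).

(ii) Fix ℓ₀ ∈ R_M. If X_C ∈ R_M, the literal X_C is true in both M and T, and so it remains true in M_r. Therefore

$$\varphi_r\le\tau_{r,e(\ell_0)}\,\mathbf 1[X_C\notin R_M].$$

By Lemma 3, the sum over r of the right-hand side is at most 2(1+η)·**1**[X_C ∉ R_M]. Apply Lemma 2 with the same two kinds of probes as in (i). ◀

The **algorithm** starts from a perfect matching M⁰ of blank edges and performs N steps, with fresh randomness in each, to obtain M¹,…,M^N. It returns M^t ∩ E for t chosen uniformly from {0,…,N−1}. Put ξ = 1/(γN).

▶ **Lemma 5.** *The returned matching satisfies each clause C with probability at least*

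$$\frac{\rho(|C|)\,z(C)}{1+\eta}-2\xi .$$

**Proof.** Write M = M^t and M′ = M^{t+1}. For R ⊆ C let h(R) = Pr[R_M ≠ ∅], and let y_ℓ = h({ℓ}).

The difference Pr[R_{M′} ≠ ∅] − Pr[R_M ≠ ∅] telescopes over t, so it is at most 1/N. Also E[z(R_M)] = Σ_{ℓ∈R} y_ℓ z_ℓ. Averaging Lemma 4 over M therefore gives

$$(1-h(R))\,z(R)\le(1+\eta)\Big(h(R)-\sum_{\ell\in R}y_\ell z_\ell\Big)+\xi.\tag{2}$$

For R = {ℓ}, inequality (2) implies (1+η)y_ℓ ≥ z_ℓ − ξ. Let d = |C| and z = z(C) ≤ 1. By the Cauchy–Schwarz inequality,

$$(1+\eta)\sum_{\ell\in C}y_\ell z_\ell\ \ge\ \sum_{\ell\in C}z_\ell^2-\xi\ \ge\ \frac{z^2}{d}-\xi .$$

Substituting this into (2) with R = C yields (1+η+z)h(C) ≥ z + z²/d − 2ξ. Thus

$$h(C)\ge\frac{z}{1+\eta}\cdot\frac{1+z/d}{1+z}-2\xi .$$

The second fraction is nonincreasing in z and equals ρ(d) at z = 1. ◀

▶ **Theorem 6.** *For every fixed ε > 0 there is a randomized polynomial-time algorithm that, given a graph and nonnegatively weighted clauses on its edges, finds a matching whose satisfied clauses have expected weight at least*

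$$(1-\varepsilon)\max_T\sum_{C\text{ satisfied by }T}\rho(|C|)\,w(C),$$

*where T ranges over all matchings.*

**Proof.** Let m be the number of clauses. Take L = ⌈2/ε⌉, D = 2L+1 and N = ⌈4mn/ε⌉, so that ξ ≤ ε/(8m). Maximize Σ ρ(|C|)w(C)z(C) over the relaxation, and call the optimum Λ.

Every matching extends to a solution in which X_C ≠ ⊥ for all clauses it satisfies. So Λ is at least the maximum in the statement. Each clause can be satisfied on its own, so w(C) ≤ 2Λ for every C. By Lemma 5 the expected weight is at least Λ/(1+η) − 4ξmΛ ≥ (1−ε)Λ. ◀

▶ **Corollary 7.** *For every fixed ε > 0, maximum weight matching with disjoint conflicts has a randomized (3/4 − ε)-approximation algorithm on general graphs.*

**Proof.** For a conflicting pair {e,f} with w(e) ≥ w(f), create a clause {e,f} of weight w(f) and a clause {e} of weight w(e) − w(f). For an edge e in no pair, create a clause {e} of weight w(e).

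The weight satisfied by a matching equals its edge weight after the lighter edge is deleted from every conflicting pair it contains. Since ρ(1) = 1 and ρ(2) = 3/4, the claim follows from Theorem 6. ◀

▶ **Proposition 8.** *For every D and every δ > 0 there is an instance with clauses of length two whose optimum is at most 3/4 + δ times the maximum of Σ w(C)z(C) over the relaxation of depth D.*

**Proof.** We use the following theorem of Charikar, Makarychev and Makarychev [3]. For every k and β > 0 there is a graph H with two properties. First, every cut contains at most a fraction 1/2 + β of the edges. Second, there are distributions on the 0/1 assignments to all sets of at most k vertices, with agreeing marginals, under which an average edge is cut with probability at least 1 − β.

Take k = 4D. Let G consist of disjoint edges e_i, one for each vertex i of H. For each edge ii′ of H create the clauses {e_i, e_{i′}} and {¬e_i, ¬e_{i′}}, both of weight 1. No matching satisfies more than (3/2+β)|E(H)| clauses.

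A 0/1 assignment defines a solution as follows. Use e_i or its parallel blank edge according to the value of i, and let X_C be the first true literal of C, or ⊥ if there is none. Each variable of Definition 1 depends on at most two vertices of H. The local distributions therefore induce a feasible μ, and its value is at least (2−β)|E(H)|. Now choose β small. ◀

## 3 Paths and Cycles with Few Short Cycles

Consider a MAX ATSP instance with optimum OPT. Let G have vertices out_i and in_i for every city i, and identify the arc (i,i′) with the edge {out_i, in_{i′}}. The matchings of G are the collections of vertex-disjoint directed paths and cycles.

Fix 0 < ε < 1, and let L = ⌈6/ε⌉ and D = 3L². We assume that there are more than L cities, since smaller instances can be solved by enumeration. A directed cycle is *short* if it has at most L arcs.

Create a clause {e} for every arc e, and write x(e) = z({e}). For every short cycle Z create the clause C_Z = {¬e : e ∈ Z}. The *tour relaxation* maximizes Σ w(e)x(e) subject to Definition 1 and to z(C_Z) = 1 for all short Z. Its optimum is at least OPT.

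We use two properties of its feasible points. First, $\tilde{\mathbb E}\,\mathbf 1[e\notin T]\le1-x(e)$. Second, an outcome λ that shows a short cycle Z to lie in T has μ(λ) = 0. Indeed, extending λ by a literal of C_Z is inconsistent, and extending it by X_{C_Z} = ⊥ has value zero.

For Q ⊆ E, let c_Q(M) be the number of short cycles contained in M ∩ Q.

▶ **Lemma 9.** *For every feasible point of the tour relaxation, every perfect matching M of G⁺ and every Q ⊆ E,*

$$\mathbb E[c_Q(M')-c_Q(M)\mid M]\le\gamma\Big((1+\eta)\sum_{g\in M\cap Q}(1-x(g))-2c_Q(M)\Big).$$

**Proof.** Fix a solution. For an arc g ∈ M∖T with tail i, we define an edge g⁻ by searching backwards along M. Look at the edge of M that covers in_i. If it is not in T, it is g⁻. If it is an arc of T, repeat from the tail of that arc. If it is a blank edge of T, or if L edges have been examined without success, g⁻ is undefined.

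Let χ_{r,g} = max(τ_{r,g⁻} − τ_{r,g}, 0), and let χ_{r,g} = 0 if g ∈ T or g⁻ is undefined. For a short cycle Y ⊆ M ∩ Q, let δ_{r,Y} = max_{g∈Y} τ_{r,g}. This is 1/j if Y is missing from M_r, and 0 otherwise.

*Charging new cycles.* Suppose Z ⊆ M_r ∩ Q is a short cycle contained in neither M nor T. Then Z has an arc f ∈ T∖M that is followed by zero or more arcs of M ∩ T and then by an arc g ∈ M∖T. The edge of M at the head of f is g⁻, and f meets it, while g survives in M_r. Hence χ_{r,g} = 1/j. The cycles of M_r are disjoint. So if no new short cycle lies in T,

$$\frac{c_Q(M_r)-c_Q(M)}{j}\le\sum_{g\in M\cap Q}\chi_{r,g}-\sum_Y\delta_{r,Y},\tag{3}$$

where Y ranges over the short cycles in M ∩ Q.

One probe decides all terms of (3). It first performs the walk from r. The edges of M that this walk meets have at most 2L+2 endpoints. For each endpoint of the form in_i, the probe then follows up to L arcs of M forward from city i and reads whether they belong to T. This takes at most L + (2L+2)L ≤ D reads. The probe also reveals whether a new short cycle lies in T, so (3) holds on all its outcomes with positive μ.

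*Summing over r.* By Lemma 3, every g ∈ M ∩ Q satisfies

$$\sum_r\chi_{r,g}\le2(1+\eta)\,\mathbf 1[g\notin T].\tag{4}$$

These terms are decided by finding g⁻ and then running P_g and P_{g⁻}.

On a short cycle Y ⊆ M ∩ Q we can do better. Run P_g for all g ∈ Y, which takes at most 2L² reads and decides all the terms below. On an outcome with positive μ there is an arc g₀ ∈ Y∖T. The edge g₀⁻ also lies on Y, and possibly equals g₀. Hence

$$\delta_{r,Y}\ge\max(\tau_{r,g_0},\tau_{r,g_0^-})=\tau_{r,g_0}+\chi_{r,g_0}.$$

Using Lemma 3 for g₀ and (4) for the other arcs of Y, we get

$$\sum_r\Big(\sum_{g\in Y}\chi_{r,g}-\delta_{r,Y}\Big)\le2(1+\eta)(|Y\setminus T|-1)-2\le2(1+\eta)|Y\setminus T|-4.\tag{5}$$

Now apply Lemma 2 to (3) for each r, to (5) for each Y, and to (4) for each arc of M ∩ Q that lies on no Y. Together with (1), this proves the lemma. ◀

▶ **Theorem 10.** *Fix 0 < ε < 1. From an optimal solution of the tour relaxation, with edge values x, one can compute in randomized polynomial time:*

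*(i) a collection of vertex-disjoint paths and cycles of expected weight at least (1−ε)OPT, in which each short cycle of length d appears with probability at most (d−1)/(2d) + ε;*

*(ii) a tour of expected weight at least*

$$(1-\varepsilon)\sum_e w(e)\,x(e)\,\frac{1+x(e)}2 .$$

*In particular, if x(e) ∈ {0, 1/2, 1} for all e, the tour has expected weight at least (3/4 − ε)OPT.*

**Proof.** Choose N so that ξ ≤ ε/(8|E|). Let M be the returned matching and let y_e = Pr[e ∈ M]. Lemma 5 gives y_e ≥ x(e)/(1+η) − 2ξ, and every arc has weight at most OPT. This bounds the weight in (i). The bound on cycles is Lemma 5 applied to C_Z.

For (ii), note that c_Q(M⁰) = 0 and c_Q ≥ 0. The expected change of c_Q, averaged over the N steps, is therefore nonnegative. By Lemma 9,

$$2\,\mathbb E[c_Q(M)]\le(1+\eta)\sum_{e\in Q}y_e(1-x(e)).$$

Apply this with Q = {e : w(e) > θ} and integrate over θ ≥ 0. The integral of c_Q(M) is the weight lost by deleting a lightest arc from every short cycle of M. After these deletions the expected weight is at least

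$$\sum_e w(e)\,y_e\Big(1-(1+\eta)\frac{1-x(e)}2\Big)\ \ge\ (1-\eta)\sum_e w(e)\,y_e\,\frac{1+x(e)}2 .$$

Deleting a lightest arc from each remaining cycle loses at most a further fraction η. The resulting paths can be joined into a tour without losing weight.

Let B be the sum in (ii). Since B ≥ OPT/2, the tour has expected weight at least (1−η)³B − 2ξ|E|·OPT ≥ (1−ε)B. If x is half-integral, then B ≥ (3/4)Σ w(e)x(e) ≥ (3/4)OPT. ◀
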